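# The Exact Rate of Heterogeneous Multi-access Coded Caching with a Localized Bottleneck and a Large Library

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-access coded caching with $N$ files and $K\le N$ users on a ring. The caches have arbitrary rational sizes that add up to at least one copy of the library, and each user reads an arbitrary run of neighboring caches. Sasi and Rajan left such heterogeneous networks as an open direction. Let $B$ be the bound obtained by decoding users one after another, and suppose that every user can read memory worth at least a fraction $1-\delta$ of the library. We give one coded placement, chosen without knowing the users, that achieves the rate $B/(1-\delta)$. No scheme achieves less than $B/(1+K/N)$. Our main result is that $B$ itself is achievable if the bottleneck of the network occupies less than one library's worth of the ring and $\delta$ is below an explicit margin. Then $B$ is the exact optimal rate over all schemes as $N\to\infty$. It is also optimal for every $N\ge K$ among placements that encode each file separately. A second lower bound shows that the threshold of one library cannot be raised.

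## I. Introduction

Coded caching [1] fills caches before the demands are known, so that one broadcast can later serve many users. In the multi-access version [2], the caches lie on a ring and every user reads $z$ neighboring caches. Sasi and Rajan [3] laid the sub-files of each file consecutively around this ring. Each user then lacks a single run of sub-files, and their delivery scheme is built on that fact. They closed by asking what happens when the caches differ in size and the access degrees are random.

The constructions in [2]–[8] rely on the symmetry of the ring, and even with that symmetry the optimal rate is unknown in general. We show that, for large caches, losing the symmetry can make the problem exactly solvable. If one part of the ring is more heavily loaded than the rest, all the remaining users can be served at no extra cost, however many they are.

*Notations:* $[a,b]=\{a,a+1,\dots,b\}$. An *arc* is a nonempty set of cyclically consecutive elements. $\mathbb F_q$ is the field with $q$ elements, and a *functional* is a linear map $\mathbb F_q^D\to\mathbb F_q$.

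### A. Background and Preliminaries

The network consists of the following.

- A server holds $N$ independent, uniformly distributed files $W^0,\dots,W^{N-1}$ of unit size.
- There are $\Lambda$ caches in cyclic order. Cache $c$ holds $N\gamma_c$ units, where $\gamma_c$ is a positive rational. We write $\gamma(\mathcal S)=\sum_{c\in\mathcal S}\gamma_c$, and assume throughout that $\sum_c\gamma_c\ge1$.
- There are $K$ users. User $\alpha$ reads an arc $\mathcal C_\alpha$ of caches. These arcs may differ in length and may coincide.
- After the caches are filled, user $\alpha$ demands $W^{d(\alpha)}$. It must recover this file without error from its caches and a common broadcast.

The rate is the size of the broadcast for the worst demand vector. Let $\mathcal R^*$ be its infimum over all file sizes and all schemes. Let $\mathcal R^*_{\rm sep}$ be the infimum when each cache stores a separate function of each file. This class contains all uncoded placements. We call the network *homogeneous* if $\Lambda=K$, $\gamma_c=k/K$ for an integer $k$, and $\mathcal C_\alpha=[\alpha,\alpha+z-1]$.

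Put $\delta_\alpha=1-\gamma(\mathcal C_\alpha)$ and $\delta=\max_\alpha\delta_\alpha$. Under our placement a user with $\delta_\alpha\le0$ needs no transmission, so adding such users preserves all our bounds. We therefore assume $0<\delta_\alpha<1$.

A *chain* is a sequence $\sigma=(\alpha_1,\dots,\alpha_m)$ of distinct users with $\gamma(\mathcal C_{\alpha_1}\cup\dots\cup\mathcal C_{\alpha_m})<1$. Define

$$
g_s(\sigma)=1-\gamma(\mathcal C_{\alpha_1}\cup\dots\cup\mathcal C_{\alpha_s}),\qquad
\operatorname{val}(\sigma)=\sum_{s=1}^m g_s(\sigma),\qquad
B=\max_\sigma\operatorname{val}(\sigma).
\tag{1}
$$

We measure the ring in units of memory. Let $D$ be a common denominator of the $\gamma_c$, and let $T=D\sum_c\gamma_c\ge D$. Give cache $c$ a block of $D\gamma_c$ consecutive *positions* of $\mathbb Z_T$, in the order of the ring. For $\mathcal S\subseteq\mathbb Z_T$ put $\mu(\mathcal S)=|\mathcal S|/D$, so that measure $1$ corresponds to one library.

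Let $I_\alpha$ be the arc of positions that user $\alpha$ reads. Its *gap* $J_\alpha$ is the arc of $D-|I_\alpha|$ positions immediately following $I_\alpha$. Thus $\mu(J_\alpha)=\delta_\alpha$. Under the placement of [3], the gap indexes the sub-files that the user lacks. The *core* of a chain is the intersection of the gaps of its users.

### B. Previous Results

For the homogeneous network, [2] determined the optimal rate within a factor proportional to $z$. Better schemes were given in [3]–[7], and better lower bounds in [4], [9]. The rate $1/K$ of [5] is optimal under uncoded placement when $K-kz=1$.

The closest work is by Wan, Wei, Cheng and Caire [8]. With uncoded placement they achieve

$$
\mathcal R_{\rm WWCC}=\frac{(K-kz)(K-kz+k)}{K(k+1)}.
\tag{2}
$$

Among uncoded placements with $N\ge K$, this is optimal for $k=1$ and within a factor of $2$ in general.

Unequal dedicated caches were studied in [10], among others, and delivery for arbitrary access patterns under the placement of [1] was studied in [11]. We know of no earlier exact or asymptotically exact result for general rings with unequal cache sizes and access degrees.

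### C. Our Contributions

- On every network of Section I-A with $N\ge K$, we determine $\mathcal R^*$ within the factor $(1+K/N)/(1-\delta)$. This tends to $1$ as $\delta\to0$ and $K/N\to0$.
- Under the localization condition (3) below, we determine $\mathcal R^*_{\rm sep}$ for $N\ge K$, and $\lim_{N\to\infty}\mathcal R^*$, exactly.
- We prove that $B$ is not achievable for large $N$ once the cores of the optimal chains have measure greater than $1+\delta$.
- We obtain the exact rate, in the same sense and with high probability, for a family of random access degrees in the network of [3].

Our placement is coded, and its sub-packetization is very large.

We use three earlier ideas. The lower bounds adapt the chain-rule and telescoping arguments of Yu, Maddah-Ali and Avestimehr [12] to unions of caches. The coloring step, Lemma 4, is a special case of the theorem of Yi, Sun, Jafar and Gesbert on chordal bipartite topologies [13]; we include a direct proof. Indexing sub-files by all configurations of a given kind follows [1], and plays the role that asymptotic alignment plays for generic side information in [14].

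Section II states the results and Section III describes the scheme. Section IV discusses what remains open. Appendix A proves that the scheme is correct, and Appendix B proves the lower bounds.

## II. Main Result

Two sets of positions describe the bottleneck of the network.

- For $0<\eta<1$, let $\mathcal P_\eta$ be the union of the gaps of all users that occur in a chain of value greater than $(1-\eta)B$.
- Let $\mathcal Q$ be the union of the cores of all chains of value $B$. Clearly $\mathcal Q\subseteq\mathcal P_\eta$.

**Theorem 1.** *Consider any network of Section I-A with $N\ge K$.*

*(i) We have*
$$
\frac{B}{1+K/N}\le\mathcal R^*\le\mathcal R^*_{\rm sep}
\qquad\text{and}\qquad
B\le\mathcal R^*_{\rm sep}\le\frac{B}{1-\delta}.
$$

*(ii) If for some $\eta\in(0,1)$*
$$
\delta\le\eta\,\bigl(1-\mu(\mathcal P_\eta)\bigr),
\tag{3}
$$
*then $\mathcal R^*_{\rm sep}=B$ and $\lim_{N\to\infty}\mathcal R^*=B$.*

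*(iii) If $\mu(\mathcal Q)>1+\delta$, then $\liminf_{N\to\infty}\mathcal R^*>B$.*

The limits keep the $\gamma_c$ and the arcs fixed. Condition (3) puts no bound on the number of users or the length of the ring. Theorem 1 follows from the next two theorems.

**Theorem 2.** *There is a placement, depending only on the cache sizes and their order and encoding each file separately, with the following property. For any users, and any $\mathcal P\subseteq\mathbb Z_T$ with $\mu(\mathcal P\cup J_\alpha)<1$ for all $\alpha$, it achieves*
$$
\mathcal R_{new}(\mathcal P)=\max_{\sigma=(\alpha_1,\dots,\alpha_m)}\ \sum_{s=1}^m w_{\alpha_s}\,g_s(\sigma),
\qquad
w_\alpha=\frac{1-\mu(\mathcal P)}{1-\mu(\mathcal P\cup J_\alpha)},
\tag{4}
$$
*where the maximum is over all chains.*

**Theorem 3.** *If $N\ge K$, then $\mathcal R^*_{\rm sep}\ge B$ and $(1+K/N)\mathcal R^*\ge B$. If $N>K$, then also*
$$
\Bigl(1+\frac KN\Bigr)\mathcal R^*\ \ge\ B+\frac{2}{K^2}\Bigl(\mu(\mathcal Q)-1-\delta-\frac{K^2}{N}\Bigr).
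\tag{5}
$$

*Proof of Theorem 1.* The lower bounds in (i), and part (iii), follow from Theorem 3. Taking $\mathcal P=\emptyset$ in (4) gives $w_\alpha\le1/(1-\delta)$, which completes (i).

For (ii), take $\mathcal P=\mathcal P_\eta$. By (3), $\mu(\mathcal P)<1$ and
$$
1-\mu(\mathcal P\cup J_\alpha)\ge1-\mu(\mathcal P)-\delta\ge(1-\eta)(1-\mu(\mathcal P))>0 .
$$
So Theorem 2 applies, and every weight is at most $1/(1-\eta)$. A chain of value at most $(1-\eta)B$ therefore contributes at most $B$ to (4). In any other chain all gaps lie in $\mathcal P$, so all weights equal $1$. Hence $\mathcal R_{new}(\mathcal P)=B$, and (ii) follows from (i). ∎

The value $B$ is easy to compute when $\delta\le1/2$. Any two users of a chain then share a cache, so the unions in (1) are nested arcs, which can be grown one cache at a time. For an arc $\mathcal S$ of caches with $\gamma(\mathcal S)<1$, let $\nu(\mathcal S)$ count the users with $\mathcal C_\alpha\subseteq\mathcal S$. Put $\Phi(\emptyset)=\nu(\emptyset)=0$ and
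$$
\Phi(\mathcal S)=\max_{\mathcal S'}\bigl\{\Phi(\mathcal S')+(\nu(\mathcal S)-\nu(\mathcal S'))(1-\gamma(\mathcal S))\bigr\},
$$
where $\mathcal S'$ is $\mathcal S$ without its first or its last cache. Then $B=\max_{\mathcal S}\Phi(\mathcal S)$.

### A. Unequal access degrees in the network of [3]

Take $K$ caches of size $k/K$, and let user $\alpha$ read the caches $[\alpha,\alpha+z_\alpha-1]$, where $z_\alpha\ge z$. Put
$$
\Delta=K-kz\ge1,\qquad m=\lceil\Delta/k\rceil,\qquad b=\sum_{j=0}^{m-1}(\Delta-jk).
$$

**Corollary 1.** *Fix $k$ and $\Delta$, and let $K=kz+\Delta\to\infty$.*

*(a) Let the $z_\alpha$ be independent and uniform on $[z,z+m-1]$, and suppose $2km\cdot m!/m^m<1$. With probability tending to $1$, the network has $\mathcal R^*_{\rm sep}=b/K$ for all $N\ge K$, and $\lim_{N\to\infty}\mathcal R^*=b/K$.*

*(b) Let $k$ divide $\Delta$, and fix $0<\kappa\le k$. Let $z_\alpha=z$ for $\lfloor\kappa K/k\rfloor$ consecutive users, and $z_\alpha>z$ for the others. For all large $K$, the conclusion of (a) holds if $\kappa<1$, whereas $\liminf_{N\to\infty}\mathcal R^*>b/K$ if $\kappa>1$.*

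For $m=10$, the hypothesis of (a) holds for all $k\le137$. Part (b) shows that the threshold $1$ in Theorem 1 is sharp.

*Proof.* Take $D=K$, so that $J_\alpha=[k(\alpha+z_\alpha),\,k\alpha+K-1]$. Any $s$ users together read at least $\min(K,z+s-1)$ caches. Hence every chain has at most $m$ users and value at most $b/K$.

For $z>m$, equality requires $m$ users whose caches form an arc of length $z+m-1$. If this arc starts at $\alpha$, the users are $\alpha,\dots,\alpha+m-1$, and
$$
z_{\alpha+j}\le z+m-1-j\qquad\text{for all } j\in[0,m-1].
$$
Call $\alpha$ *tight* if these inequalities hold. Conversely, for tight $\alpha$ the chain $(\alpha+m-1,\dots,\alpha)$ has value $b/K$. Its gaps lie in $[k(\alpha+z),\,k(\alpha+m-1)+K-1]$, which has fewer than $2km$ positions. Its core contains
$$
[k(\alpha+z+m-1),\ k\alpha+K-1].
\tag{6}
$$
The arc (6) has $\Delta-(m-1)k\le k$ positions, so these arcs are disjoint for different $\alpha$.

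Suppose some $\alpha$ is tight, so that $B=b/K$, and take $\eta=1/(2b)$. Chain values are multiples of $1/K$, so only chains of value $B$ contribute to $\mathcal P_\eta$. Since $\delta\le\Delta/K\to0$, condition (3) holds for large $K$ whenever $\mu(\mathcal P_\eta)$ stays below a constant less than $1$.

In (a), each $\alpha$ is tight with probability $p=m!/m^m$, and these events are independent at cyclic distance at least $m$. By Chebyshev's inequality, the fraction of tight indices tends to $p$ in probability. With probability tending to $1$, some index is therefore tight and $\mu(\mathcal P_\eta)\le2kmp+o(1)$.

In (b), a tight $\alpha$ must have $z_{\alpha+m-1}=z$, so $|\mathcal P_\eta|\le\kappa K+2km$. At least $\lfloor\kappa K/k\rfloor-m+1$ indices are tight, and each arc (6) has $k$ positions. Hence $\mu(\mathcal P_\eta)$ and $\mu(\mathcal Q)$ both tend to $\kappa$. Apply Theorem 1(ii) and (iii). ∎

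### B. Comparison with the schemes in [5] and [8]

In the homogeneous network every index is tight, so $B=b/K$. If $k$ divides $K$, then $b=\Delta(\Delta+k)/(2k)$ and
$$
\frac{\mathcal R_{new}(\emptyset)}{\mathcal R_{\rm WWCC}}=\frac{k+1}{2k(1-\delta)} .
$$
Our rate is then the smaller one when $\delta<(k-1)/(2k)$. The ratio approaches $1/2$ for large $k$ and small $\delta$.

The value $B$ is known to be achievable when $\Delta=1$ [5] and when $k=1$ [8]. In both cases $\mu(\mathcal Q)=1$, so they lie exactly on our threshold. If $K\not\equiv1\pmod k$, each of the $K$ arcs (6) has at least two positions. Then $\mu(\mathcal Q)\ge2$, and by Theorem 1(iii) no scheme achieves $B$ for large $N$.

## III. Placement and Delivery Scheme

This section, together with Appendix A, proves Theorem 2.

### A. Placement Scheme

Fix a prime power $q>2^T$. Let $\Omega$ be the set of all tuples $\omega=(\omega_a)_{a\in\mathbb Z_T}$ of vectors in $\mathbb F_q^D$ in which any $D$ entries are linearly independent. Vandermonde vectors show that $\Omega$ is nonempty.

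For $\omega\in\Omega$, any $D-1$ entries are annihilated by a unique nonzero functional, once we scale its first nonzero coefficient to $1$. This functional is nonzero on every other entry. Let $v_t^\omega$ be the functional that annihilates $\omega_{t+1},\dots,\omega_{t+D-1}$.

Put $G=D!$. Split each file $W^n$ into sub-files $W^n_{\lambda,\omega}\in\mathbb F_q^D$, indexed by a *layer* $\lambda\in[1,G]$ and by $\omega\in\Omega$. For each of its positions $t$, a cache stores
$$
\bigl\{\,v_t^\omega(W^n_{\lambda,\omega}) : n\in[0,N-1],\ \lambda\in[1,G],\ \omega\in\Omega\,\bigr\}.
$$
Each position takes $N/D$ units, so the memory constraints are met. Lemma 2 shows the following.

> **(S)** User $\alpha$ can compute $\varphi(W^n_{\lambda,\omega})$ from its caches whenever the functional $\varphi$ annihilates $\omega_a$ for all $a\in J_\alpha$.

If $D$ divides $T$ and the $\omega_a$ run periodically through the unit vectors, the same storage rule gives the consecutive placement of [3]. We replace that single tuple by all tuples in general position. This lets the server add together sub-files whose tuples differ slightly.

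### B. Delivery Scheme

Fix $\mathcal P$ as in Theorem 2 and put $e=D-|\mathcal P|$. List the integers whose residues modulo $T$ lie outside $\mathcal P$ as $\dots<c_0<c_1<\cdots$. Define *lane* $j$ to be
$$
\mathcal L_j=[c_j+1,\ c_{j+e}-1],
$$
read modulo $T$, with $j$ taken modulo $T-|\mathcal P|$. Since $e\le T-|\mathcal P|$, we have $c_{j+e}\le c_j+T$. So the elements of a lane are distinct modulo $T$, and none is congruent to $c_j$. A lane can thus be treated as an ordinary interval.

A lane has $e-1$ positions outside $\mathcal P$, so $|\mathcal P\cup\mathcal L_j|=D-1$. Let $u_j^\omega$ be the functional that annihilates $\omega_a$ for all $a\in\mathcal P\cup\mathcal L_j$.

An arc with $p\le e$ positions outside $\mathcal P$ lies in exactly $e-p$ lanes, and their indices are consecutive. Indeed, if $c_i$ is the last listed integer before the arc, these are the lanes with $i+p+1-e\le j\le i$. In particular, $J_\alpha$ lies in
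$$
e_\alpha=D-|\mathcal P\cup J_\alpha|\ge1
$$
lanes, which we call the lanes of user $\alpha$. Note that $w_\alpha=e/e_\alpha$.

For each lane $j$ and each $a\in\mathcal L_j$, Lemma 3 provides a permutation $\pi_{j,a}$ of $\Omega$ with the following property.

> **(P)** The tuple $\omega'=\pi_{j,a}(\omega)$ agrees with $\omega$ outside position $a$. For every lane $i$ containing $a$, we have $u_i^\omega(\omega'_a)\ne0$ if and only if $i=j$.

A *request* is a triple $(\alpha,a,\lambda)$ with $a\in J_\alpha$ and $\lambda\in[1,G]$. Two requests $(\alpha,a,\lambda)$ and $(\beta,a',\lambda')$ are *compatible* if $a\notin J_\beta$ and $a'\notin J_\alpha$.

**Algorithm 1** (delivery for the set $\mathcal P$).

1. For each user $\alpha$, divide the $G$ layers equally among its $e_\alpha$ lanes. If layer $\lambda$ goes to lane $j$, assign all requests $(\alpha,a,\lambda)$, $a\in J_\alpha$, to lane $j$.
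2. In each lane $j$, partition the assigned requests into as few sets $\mathcal S_{j,1},\mathcal S_{j,2},\dots$ of pairwise compatible requests as possible. Let $\chi$ be the largest number of sets in any lane, and pad the other lanes with empty sets.
3. For each round $r\in[1,\chi]$ and each $\omega\in\Omega$, form
$$
Y_{r,\omega}=\sum_j\ \sum_{(\alpha,a,\lambda)\in\mathcal S_{j,r}}W^{d(\alpha)}_{\lambda,\,\pi_{j,a}(\omega)}\ \in\mathbb F_q^D .
\tag{7}
$$
Transmit $Y_{r,\omega}$ modulo the span of $\{\omega_a:a\in\mathcal P\}$. This takes $e$ symbols.

A user served in lane $j$ applies $u_j^\omega$ to (7). Compatibility lets it cancel the other terms of its own lane, and (P) lets it cancel the terms of all other lanes. Lemma 5 shows that every user recovers its file.

Lemma 4 gives $\chi\le GD\max_\sigma\sum_s g_s(\sigma)/e_{\alpha_s}$. The server sends $\chi e|\Omega|$ symbols, and a file has $GD|\Omega|$ symbols. The rate is therefore
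$$
\frac{\chi e}{GD}\le\max_\sigma\sum_s\frac{e}{e_{\alpha_s}}\,g_s(\sigma)=\mathcal R_{new}(\mathcal P).
$$

**Example 1.** Let $D=10$ and $T=2L$, for any $L\ge8$. The positions $0,1,8,9$ are four caches of size $1/10$. Every other pair $\{2i,2i+1\}$ is a cache of size $1/5$. User $\alpha\in[0,L-1]$ reads the positions $[2\alpha,2\alpha+7]$, and one more user $*$ reads $[1,8]$. The gaps are $J_\alpha=\{2\alpha+8,2\alpha+9\}$ and $J_*=\{9,10\}$.

A chain with one user has value $1/5$. The only longer chains pair $*$ with user $0$ or user $1$, and they have value $B=3/10$. For $\eta=1/3$ we get $\mathcal P_\eta=[8,11]$, and (3) holds with equality.

Here $e=6$. The users $0$, $*$ and $1$ share six lanes, and every other user has four, so $G=12$ layers suffice. Omitting the layers, the requests of these three users form the compatible pairs
$$
\{(0,8),(*,10)\},\qquad\{(0,9),(1,10)\},\qquad\{(*,9),(1,11)\}.
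$$
Each pair occurs twice in each of the six lanes, which takes six rounds. Every other user has $2\cdot3=6$ requests in each of its lanes, and they are compatible with all requests of other users. So $\chi=6$, and the rate is $36/120=3/10$ for every $L$.

### C. Sub-packetization Level

The scheme has zero error and attains (4) at a finite file size. It uses up to $D!\,q^{DT}$ sub-files, far more than the $K^2$ of [3]. Its purpose is to identify the optimal rate.

## IV. Discussion

For large caches and a large library, the optimal rate of a heterogeneous ring is governed by its most heavily loaded chain. By Theorem 1(i) this is asymptotically true on every ring. By Theorem 1(ii) it is exactly true when the bottleneck is localized. The placement need not know the users, whereas the lower bounds hold even for designs that do.

Parts (ii) and (iii) of Theorem 1 are not complementary. The first uses the gaps of nearly optimal chains, and the second uses only the cores of optimal chains. They give the same threshold in Corollary 1(b), but in general we leave the intermediate cases open. Also open are the exact rate above the threshold, and whether our rates can be reached with polynomial sub-packetization.

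## Appendix A: Proof of Correctness of the Delivery Scheme

**Lemma 1.** *For every $\omega\in\Omega$, any $e$ consecutive functionals $u_j^\omega$ are linearly independent, and so are any $D$ consecutive functionals $v_t^\omega$.*

*Proof.* If $j<i<j+e$, then $c_i\in\mathcal L_j$, so $u_j^\omega(\omega_{c_i})=0$. Also $c_i\notin\mathcal P\cup\mathcal L_i$, so $u_i^\omega(\omega_{c_i})\ne0$. For $e$ consecutive indices, the matrix $\bigl(u_j^\omega(\omega_{c_i})\bigr)$ is therefore triangular with nonzero diagonal. The second claim is the case $\mathcal P=\emptyset$, $c_j=j$. ∎

**Lemma 2.** *Property (S) holds, and a user that reads at least $D$ positions knows every file. Moreover, if $J_{\alpha_1}\cap\dots\cap J_{\alpha_s}\neq\emptyset$, then*
$$
|J_{\alpha_1}\cap\dots\cap J_{\alpha_s}|\le D-|I_{\alpha_1}\cup\dots\cup I_{\alpha_s}|.
\tag{8}
$$

*Proof.* The claim about $D$ positions is immediate from Lemma 1. If $I_\alpha=[x,y]$ has fewer than $D$ positions, then $J_\alpha=[y+1,x+D-1]$. This lies in $[t+1,t+D-1]$ for every $t\in I_\alpha$. So the functionals $v_t^\omega$, $t\in I_\alpha$, lie in the annihilator of $\{\omega_a:a\in J_\alpha\}$. They are independent, and the annihilator has dimension $D-|J_\alpha|=|I_\alpha|$. Hence they span it, which gives (S).

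For (8), take a position $a$ common to the gaps. Every $I_{\alpha_r}$ lies in $[a-D+1,a-1]$. By Lemma 1, the functionals $v_t^\omega$ indexed by the union of these arcs are independent. They annihilate the independent vectors indexed by the intersection of the gaps. The sizes of the two index sets thus add up to at most $D$. ∎

**Lemma 3.** *For every lane $j$ and every $a\in\mathcal L_j$, there is a permutation of $\Omega$ with property (P).*

*Proof.* Suppose $\omega,\omega'\in\Omega$ agree outside $a$, and let lane $i$ contain $a$. The conditions defining $u_i^\omega$ and $u_i^{\omega'}$ differ only at $a$. By uniqueness,
$$
u_i^\omega(\omega'_a)=0\iff u_i^\omega=u_i^{\omega'} .
\tag{9}
$$

Call two tuples equivalent if they agree outside $a$ and have the same functional $u_i$ for every lane $i\ne j$ containing $a$. Split each equivalence class into blocks according to the functional $u_j$. By (9), it suffices to permute each class so that every tuple leaves its block.

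Fix the class of $\omega$. Let $E$ be the intersection of the kernels of the $u_i^\omega$ over the lanes $i\neq j$ containing $a$, with $E=\mathbb F_q^D$ if there are none. By (9), the members of the class correspond to the vectors $\omega'_a\in E$ that avoid all hyperplanes spanned by $D-1$ of the other entries. There are at most $M=\binom{T-1}{D-1}$ such hyperplanes. None contains $E$, because $\omega_a\in E$ avoids them all. So the class has at least $(1-M/q)|E|\ge2|E|/q$ members, since $q\ge M+2$.

The block of a member $\omega'$ corresponds to vectors in $E\cap\ker u_j^{\omega'}$. At most $e$ lanes contain $a$, and they are consecutive. By Lemma 1 applied to $\omega'$, the functional $u_j^{\omega'}$ is independent of those that define $E$. Hence the block has at most $|E|/q$ members, which is at most half of the class.

Arrange the class around a circle, block after block, and rotate it by the size of the largest block. Every member moves to a different block. ∎

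**Lemma 4.** *In Algorithm 1, $\chi\le GD\max_\sigma\sum_s g_s(\sigma)/e_{\alpha_s}$.*

*Proof.* Fix a lane. The gaps of its users are sub-intervals of it. Order its requests by
$$
(\alpha,a,\lambda)\prec(\beta,a',\lambda')\iff a<\min J_\beta\ \text{ and }\ \max J_\alpha<a' .
$$
Each position lies in the gap of its own user, so this relation is irreflexive and transitive. Two requests are compatible exactly when they are comparable. By Dilworth's theorem [15], the least number of totally ordered sets that partition a finite partial order equals the largest size of a pairwise incomparable set. It is therefore enough to bound the size of a set $\mathcal A$ of pairwise incompatible requests.

Take a request in $\mathcal A$ with the smallest position and one with the largest. They are equal or incompatible, so one of their users has a gap containing both positions. That gap contains every position occurring in $\mathcal A$. Call this user $\alpha_1$, remove its requests, and repeat until none remain.

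We obtain distinct users $\alpha_1,\dots,\alpha_m$ such that the requests of $\alpha_s$ in $\mathcal A$ have positions in $J_{\alpha_1}\cap\dots\cap J_{\alpha_s}$. The last intersection is nonempty, so by (8) these users form a chain $\sigma$. In this lane, user $\alpha_s$ has $G/e_{\alpha_s}$ requests at each position of its gap. By (8) again,
$$
|\mathcal A|\le\sum_s\frac{G}{e_{\alpha_s}}\,|J_{\alpha_1}\cap\dots\cap J_{\alpha_s}|\le GD\sum_s\frac{g_s(\sigma)}{e_{\alpha_s}} .\qquad ∎
$$

**Lemma 5.** *Every user $\alpha$ recovers $W^{d(\alpha)}$.*

*Proof.* Let $(\alpha,a,\lambda)\in\mathcal S_{j,r}$. Fix $\omega\in\Omega$ and put $u=u_j^\omega$. This functional annihilates $\omega_x$ for all $x\in\mathcal P$, so the user can compute $u(Y_{r,\omega})$ from the broadcast.

Consider any other term of (7). It comes from a request $(\beta,a',\lambda')\in\mathcal S_{i,r}$ and has the tuple $\omega'=\pi_{i,a'}(\omega)$. We claim that $u(\omega'_x)=0$ for all $x\in J_\alpha$.

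- If $x\ne a'$, then $\omega'_x=\omega_x$, and $u$ annihilates it because $J_\alpha\subseteq\mathcal L_j$.
- If $x=a'$, the two requests are incompatible, so $i\ne j$. Lane $j$ contains $a'$, and (P) gives $u(\omega'_{a'})=0$.

By (S), the user can compute and subtract all these terms.

What remains is $u(W^{d(\alpha)}_{\lambda,\tilde\omega})$ with $\tilde\omega=\pi_{j,a}(\omega)$. By (P), $u$ is nonzero on $\tilde\omega_a$ and annihilates $\tilde\omega_x$ for $x\in J_\alpha\setminus\{a\}$. Since $\pi_{j,a}$ is a permutation, the user obtains such a value for every $\tilde\omega\in\Omega$.

Every request is served in some round. For each sub-file of $W^{d(\alpha)}$, the user thus has one such functional for every $a\in J_\alpha$. Together with the functionals in (S), these span the dual of $\mathbb F_q^D$, so they determine the sub-file. ∎

## Appendix B: Proof of Theorem 3

Fix a scheme of rate $R$. Let $W_1,\dots,W_N$ be a uniformly random ordering of the files. All entropies are measured in files, computed for each fixed ordering, and then averaged over the orderings.

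**Lemma 6.** *Let $X$ be the broadcast when the users demand files $W_r$ with fixed distinct indices $r$. Let $\sigma$ be a chain, $Z$ the contents of the caches read by its users, and $V_\sigma$ the files that they demand. Then*
$$
\operatorname{val}(\sigma)+H(X\mid Z,V_\sigma)\le(1+K/N)R .
$$
*If the files are encoded separately, the right side can be replaced by $R$.*

*Proof.* Let $\sigma=(\alpha_1,\dots,\alpha_m)$. By symmetry of the ordering, assume that $\alpha_s$ demands $W_s$. Let $Z_s$ be the contents of the caches read by $\alpha_1,\dots,\alpha_s$, and put
$$
h_{r,s}=H(W_r\mid Z_s,W_1,\dots,W_{r-1}).
$$
Conditioning reduces entropy and the ordering is uniform, so $h_{r,s}$ is non-increasing in both indices.

Since $X$ and $Z_s$ determine $W_s$,
$$
H(X\mid Z_{s-1},W_1,\dots,W_{s-1})\ge h_{s,s}+H(X\mid Z_s,W_1,\dots,W_s),
$$
where $Z_0$ is empty. Summing over $s$ gives
$$
R\ge\sum_{s=1}^m h_{s,s}+H(X\mid Z,V_\sigma).
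\tag{10}
$$
The memory constraints give
$$
\sum_{r=1}^N h_{r,s}=H(W_1,\dots,W_N\mid Z_s)\ge Ng_s(\sigma).
$$
By monotonicity and (10), the left side is at most $\sum_{r\le s}h_{r,r}+Nh_{s,s}\le R+Nh_{s,s}$. Hence $h_{s,s}\ge g_s(\sigma)-R/N$. Substituting this in (10) proves the first claim, as $m\le K$.

If the files are encoded separately, $h_{r,s}$ does not depend on $r$. Then $h_{s,s}\ge g_s(\sigma)$, which proves the second claim. ∎

A chain of value $B$ gives the first two bounds of Theorem 3. It remains to prove (5). Put
$$
\varepsilon=(1+K/N)R-B\ge0 .
$$

*Choosing the chains.* Let $\sigma$ have value $B$, and let $a$ lie in its core. If a user outside $\sigma$ had $a$ in its gap, then by (8) we could append that user and obtain a chain of larger value. So the users of $\sigma$ are exactly those whose gaps contain $a$. It follows that the cores of two chains of value $B$ are equal or disjoint.

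Delete $\delta D$ consecutive positions from the ring. No gap is longer than the deleted arc, so every gap meets the remaining line in an interval, possibly empty. The same is then true of every core. List from left to right the distinct nonempty intervals left by the cores of the chains of value $B$, and choose corresponding chains $\sigma_1,\dots,\sigma_p$.

Let $Z^{(l)}$ be the contents of the caches read by $\sigma_l$, and let $1-\theta_l$ be their total normalized size. By (8), $\theta_l$ is at least the measure of the core of $\sigma_l$. Hence
$$
\sum_{l=1}^p\theta_l\ge\mu(\mathcal Q)-\delta .
\tag{11}
$$

Let $\beta_l$ be a user of $\sigma_l$ whose gap ends first on the line. Its gap ends where the $l$-th listed interval ends, so it misses all later ones. Thus $\beta_l$ does not belong to $\sigma_{l'}$ for $l'>l$. In particular the $\beta_l$ are distinct, and $p\le K$.

*Choosing the demands.* Assign the files $V=(W_1,\dots,W_K)$ to the $K$ users, one each. For $t\in[K+1,N]$, let $X_{l,t}$ be the broadcast when $\beta_l$ demands $W_t$ and every other user demands its assigned file. Put $\mathbf X_l=(X_{l,t})_{t\in[K+1,N]}$.

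If $i<l$, all users of $\sigma_l$ demand their assigned files in $X_{i,t}$. Lemma 6 gives $H(X_{i,t}\mid Z^{(l)},V)\le\varepsilon$, and so
$$
H(\mathbf X_i\mid Z^{(l)},V)\le N\varepsilon\qquad(i<l).
$$
On the other hand, $\beta_l$ belongs to $\sigma_l$, so $\mathbf X_l$, $Z^{(l)}$ and $V$ determine the whole library $\mathbf W$. Therefore
$$
\begin{aligned}
H(\mathbf X_l\mid\mathbf X_1,\dots,\mathbf X_{l-1},V)
&\ge H(\mathbf X_l\mid\mathbf X_1,\dots,\mathbf X_{l-1},Z^{(l)},V)\\
&\ge H(\mathbf W\mid\mathbf X_1,\dots,\mathbf X_{l-1},Z^{(l)},V)\\
&\ge N-K-N(1-\theta_l)-(l-1)N\varepsilon .
\end{aligned}
$$
The broadcasts are functions of the library, so the left sides sum over $l$ to at most $N$. Dividing by $N$ gives
$$
\binom p2\varepsilon\ge\sum_{l=1}^p\theta_l-1-\frac{pK}{N}.
$$
With $p\le K$ and (11), this yields
$$
\frac{K^2}{2}\,\varepsilon\ge\mu(\mathcal Q)-1-\delta-\frac{K^2}{N}.
$$
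Taking the infimum over all schemes proves (5). ∎
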